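\documentclass[12pt,letterpaper]{article}
\usepackage[top=2cm,bottom=2cm,left=2.5cm,right=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\reach}{\rightsquigarrow}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Lc}{\mathcal{L}}
\DeclareMathOperator{\adj}{adj}
\allowdisplaybreaks

\begin{document}
\title{Limits of Dwell-Time Switching in Adaptive Control with a Reinforcement Learning Outer Loop}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers adaptive control of a plant with several operating points, each of which has its own adaptive controller. Annaswamy et al.\ propose such a bank of controllers as the inner loop of a reinforcement learning policy, and indicate that it is stable once the dwell time exceeds a threshold. We show that in general there is no such threshold. If two modes share an input vector $b$ and their Lyapunov matrices give linearly independent $P_1b$ and $P_2b$, an arbitrarily small command makes the parameters and the state unbounded, even if the time between switches grows arbitrarily fast. This holds for the gradient law and for the high-order tuner, with any gains. It follows from an exact criterion: a single-input gradient bank has bounded parameters under a given dwell time if and only if its switched error system is passive for some positive weighting of the modes. We also show that the known $O(1/\tau)$ bound on the mean-square tracking error, under projection and dwell time $\tau$, is tight. Resetting an auxiliary error restores tracking at the dwell time needed for known parameters.
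\end{abstract}

\section{Introduction}
This paper considers how far the guarantees of Adaptive Control (AC) extend from one operating point to several. In the AC-RL architecture of \cite{source}, a Reinforcement Learning (RL) policy drives a reference system, and an adaptive inner loop makes the uncertain plant follow it. The inner loop uses a high-order tuner (HT) \cite{morse,gaudio}. For a single equilibrium point, Theorem 4 of \cite{source} gives global boundedness and asymptotic tracking. For multiple equilibrium points, Section 5.3 of \cite{source} assigns one controller to each region of the state-action space. It states without proof that a corresponding stability result holds when the dwell time in each region exceeds a threshold. This is a natural expectation, since slow switching among stable linear systems preserves stability \cite{liberzon}.

The same bank, with the gradient law in place of the HT, is the standard design in switched model reference adaptive control. Asymptotic tracking is known when the modes use a common Lyapunov matrix \cite{sang,dibernardo}. With mode-dependent matrices, Sang and Tao \cite{sang} use parameter projection and a large dwell time $\tau$ to obtain boundedness and a mean-square error of order $1/\tau$. Reference \cite{kersting} obtains convergence from slow switching together with persistent excitation. Other work changes the adaptive law, through time-varying Lyapunov matrices \cite{yuan}, barrier functions \cite{liu}, or a state predictor \cite{snyder}. All of these results are sufficient conditions. To our knowledge, it has not been established whether the standard bank actually fails without the additional ingredients.

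We show that it does, and determine when. The parameter error of each mode is a store of energy that does not decay in the absence of excitation. Just before a switch, a command can convert some of this energy into tracking error. Just after the switch, it can convert the tracking error into parameter error of the next mode. If the two modes value the tracking error differently, a round trip can leave more energy in both stores. Waiting between switches does not remove this gain.

Our slow-switching test is closest to that of Hespanha \cite{hespanha}, who characterizes the root-mean-square gain of a slowly switched linear system by a separation between extremal Riccati solutions. We use the analogous separation for the storage functions of Willems \cite{willems}. The weights come from a convex separation argument of the kind used in \cite{megretski}. Converse passivity theorems such as \cite{khong} are free to choose the destabilizing feedback among all passive systems. Here the feedback is one fixed adaptive law, its regressor contains the plant state, and only a small scalar command can be chosen. The main step is to show that this is enough.

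The contributions of the paper are as follows.
\begin{itemize}
\item A necessary and sufficient condition for bounded parameters in the gradient bank, at every dwell time. It is also necessary for the HT. For modes of order at least two with a common input vector, it generically fails at every dwell time.
\item An $\Omega(1/\tau)$ lower bound on the mean-square error under projection, which matches \cite{sang}, and a modified law that needs only the dwell time of the known-parameter system.
\item An explicit AC-RL loop, with a smooth stationary policy and state-dependent switching, that diverges exponentially for any prescribed dwell time.
\end{itemize}

Section \ref{s:prob} states the problems and Section \ref{s:tools} collects the tools. Sections \ref{s:p1} and \ref{s:p2} address Problems 1 and 2, and Section \ref{s:ex} gives the example. All proofs are in the Appendix.

\section{Problem Statement}\label{s:prob}
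\subsection{The switched AC-RL controller}
Let $\sigma(t)\in\{1,\dots,N\}$, $N\ge2$, be piecewise constant. It has \emph{dwell time} $\tau$ if its switching instants are at least $\tau$ apart. The plant and the reference system are
\begin{equation}\label{plant}
\dot x=A_\sigma x+b_\sigma(\lambda u+g_\sigma^Tx),\qquad \dot x_r=A_\sigma x_r+b_\sigma u_r,
\end{equation}
where $x\in\R^n$, $u\in\R$, each $(A_i,b_i)$ is controllable, and $\lambda>0$ and $g_i$ are unknown. The designer chooses $h_i$ so that $H_i=A_i+b_ih_i^T$ is Hurwitz, and $P_i>0$ so that
\[
H_i^TP_i+P_iH_i=-Q_i<0 .
\]
We write $p_i=P_ib_i$ and $e=x-x_r$, and call $r=u_r-h_\sigma^Tx_r$ the \emph{command}. Commands are piecewise continuous, and $\dot x_r=H_\sigma x_r+b_\sigma r$.

Following \cite{source}, the input is $u=\hat\theta_\sigma^T\Phi$, with a regressor built from
\[
\Phi_r=u_r+h_\sigma^Te=r+h_\sigma^Tx .
\]
We treat two cases, and results apply to both unless stated otherwise.
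\begin{itemize}
\item \emph{Case F} (full regressor): $\Phi=(\Phi_r,x)\in\R^{n+1}$, with ideal gain $\theta_i^*=\lambda^{-1}(1,-g_i)$. For $h_i=0$ this is the classical regressor $(r,x)$ of \cite{sang}.
\item \emph{Case G} (input gain only): $g_i=0$, $\Phi=\Phi_r$ and $\theta_i^*=\lambda^{-1}$. Here we assume that no $A_i$ has an eigenvalue with positive real part, as is true of the integrator chains in the quadrotor design of \cite{source}.
\end{itemize}
With the scaled parameter errors $\theta_i=\lambda(\hat\theta_i-\theta_i^*)$ and $v=\theta_\sigma^T\Phi$, we obtain $\dot x=A_\sigma x+b_\sigma(\Phi_r+v)$ and the \emph{error system}
\begin{equation}\label{err}
\dot e=H_\sigma e+b_\sigma v,\qquad y=p_\sigma^Te .
\end{equation}
Inactive tuners are frozen. While $\sigma=i$, the $i$th tuner follows one of the laws
\begin{align}
\text{gradient:}\quad&\dot\theta_i=-\gamma_i\Phi y,\label{grad}\\
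\text{HT:}\quad&\dot\vartheta_i=-\gamma_i\Phi y,\qquad \dot\theta_i=-\beta(1+\mu|\Phi|^2)(\theta_i-\vartheta_i).\label{ht}
\end{align}
The gains $\gamma_i,\beta,\mu$ are positive, and $\gamma_i$ absorbs the factor $\lambda$. For the gradient law we set $\vartheta_i=\theta_i$. The vectors $\theta$ and $\vartheta$ collect all $N$ modes.

\subsection{Problem 1: Boundedness under a dwell time}
Determine when the bank is bounded for all bounded commands and all switching signals with dwell time $\tau$, and when some finite $\tau$ has this property.

\subsection{Problem 2: Tracking with modified adaptive laws}
When no dwell time suffices, determine how much tracking performance projection recovers, and what dwell time is needed if the adaptive law may be changed.

\section{Underlying Tools}\label{s:tools}
\subsection{Energy of the Tuners}
Let $W_i=(|\vartheta_i|^2+|\theta_i-\vartheta_i|^2)/(2\gamma_i)$. While $\sigma=i$, the gradient law gives $\dot W_i=-vy$. For the HT, completing the square as in \cite{gaudio,source} gives
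\begin{equation}\label{W}
\dot W_i=-vy+2(\theta_i-\vartheta_i)^T\Phi y-\frac{\beta}{\gamma_i}(1+\mu|\Phi|^2)|\theta_i-\vartheta_i|^2\le -vy+\frac{\gamma_i}{\beta\mu}y^2 .
\end{equation}

\subsection{Storage Functions}
Regard $v$ as a free, piecewise continuous input of \eqref{err}, with $\sigma\equiv i$. Let $S_i^+(e^\circ)$ be the infimum of $\int vy\,dt$ over finite-time trajectories from $0$ to $e^\circ$. Let $S_i^-(e^\circ)$ be the supremum of $-\int vy\,dt$ over those from $e^\circ$ to $0$.

\begin{lemma}[\hspace{1sp}\cite{willems}]\label{l:store}
$S_i^\pm(e)=\frac12e^TP_i^\pm e$ for symmetric matrices that satisfy
\[
P_i^-\le P_i\le P_i^+,\qquad P_i^\pm b_i=p_i,\qquad H_i^TP_i^\pm+P_i^\pm H_i\le0 .
\]
\end{lemma}

\subsection{Three Classical Results}
\begin{enumerate}
\item[(T1)] \emph{Hermite--Biehler} \cite[Ch.~XV]{gantmacher}. Let $\chi$ be a real monic Hurwitz polynomial of degree $n$, and let $z(s)=\frac12(\chi(s)+(-1)^n\chi(-s))$. Then $z$ and $\chi-z$ have degrees $n$ and $n-1$, and their roots are simple and lie on the imaginary axis.
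\item[(T2)] \emph{Null controllability with vanishing energy} \cite{priola}. If $(Z,b)$ is controllable and no eigenvalue of $Z$ has positive real part, every state can be steered to $0$ in finite time by a continuous input of arbitrarily small $\Lc_2$ norm.
\item[(T3)] \emph{Nagumo's theorem} for a constant field \cite{aubin}. Let $K$ be relatively closed in an open convex set $\Ec\subset\R^N$, and let $J\in\R^N$. Suppose that $\operatorname{dist}(E-tJ,K)=o(t)$ as $t\downarrow0$ for every $E\in K$. Then $E\in K$, $t\ge0$ and $E-tJ\in\Ec$ imply $E-tJ\in K$.
\end{enumerate}

\section{Exact Conditions for Boundedness: Problem 1}\label{s:p1}
\subsection{A given dwell time}
\begin{definition}
Let $\tau\in(0,\infty]$. A $\tau$-\emph{excursion} is a trajectory $(\sigma,v,e)$ of \eqref{err} on an interval $[0,T]$, with $v$ piecewise continuous, $e(0)=e(T)=0$, and $\sigma$ of dwell time $\tau$. For $\tau=\infty$ this allows at most one switch. Its \emph{supply vector} $J\in\R^N$ has entries
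\[
J_i=\int_{\{\sigma=i\}}vy\,dt .
\]
The error system is $\tau$-\emph{passive} if there is $c\in(0,\infty)^N$ such that $c^TJ\ge0$ for every $\tau$-excursion.
\end{definition}

This property involves only the linear data $(H_i,b_i,p_i)$. Our main result is that it decides the behavior of the nonlinear adaptive loop.

\begin{theorem}\label{t:main}
\begin{enumerate}[(i)]
\item Suppose that the error system is $\tau$-passive, with $\tau<\infty$. There is a constant $C$ such that, with the gradient law, every command and every $\sigma$ of dwell time $\tau$ give
\[
|\theta(t)|\le C(|\theta(0)|+|e(0)|),\qquad t\ge0 .
\]
If each $(H_i,p_i^T)$ is observable, $|e(t)|$ satisfies the same bound.
\item Suppose that the error system is not $\tau$-passive, with $\tau\le\infty$. Fix either tuner, any gains, and $\delta>0$. There are an initial condition with $x(0)=x_r(0)=0$, $\theta(0)=\vartheta(0)$ and $|\theta(0)|<\delta$, a switching signal, and a command such that
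\[
|r(t)|+|x_r(t)|<\delta\ \text{ for all } t,\qquad \sup_t|\theta(t)|=\infty .
\]
In Case F, $\sup_t|x(t)|=\infty$ as well. If $\tau<\infty$, the switching signal has dwell time $\tau$. If $\tau=\infty$, its $k$th interval can be made longer than $\tau_k$, for any prescribed sequence $(\tau_k)$.
\end{enumerate}
\end{theorem}

\subsection{Slow switching}
Consider the following linear matrix inequalities in scalars $c_i>0$ and symmetric matrices $X_i^\pm$:
\begin{equation}\label{lmi}
X_i^\pm b_i=c_ip_i,\qquad H_i^TX_i^\pm+X_i^\pm H_i\le0,\qquad X_j^-\le X_i^+\quad(i\ne j).
\end{equation}

\begin{theorem}\label{t:lmi}
\begin{enumerate}[(i)]
\item The error system is $\infty$-passive if and only if \eqref{lmi} is feasible. In particular, no dwell time suffices if \eqref{lmi} is infeasible.
\item Suppose that \eqref{lmi} is feasible with its middle inequalities strict. Use the gradient law, or the HT with $\beta\mu$ sufficiently large. Then for all sufficiently large dwell times, $e,\theta,\vartheta$ are bounded and $e\in\Lc_2$. If $r$ and $x_r$ are bounded, $e(t)\to0$.
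\end{enumerate}
\end{theorem}

\begin{corollary}\label{c:b}
Suppose that all modes have the same input vector $b$.
\begin{enumerate}[(i)]
\item If $P_ib$ and $P_jb$ are linearly independent for some $i,j$, then Theorem \ref{t:main}(ii) applies with $\tau=\infty$.
\item If $n=2$, the error system is $\tau$-passive either for every $\tau$ or for none.
\end{enumerate}
\end{corollary}

Some observations follow from these results.
\begin{enumerate}
\item The map $Q_i\mapsto P_ib$ is linear and onto. For $n\ge2$, Corollary \ref{c:b}(i) therefore applies to an open dense set of choices of $(Q_i,Q_j)$. This is so even when $H_i=H_j$.
\item The existence of a common Lyapunov matrix does not help unless the adaptive laws use it. For second-order modes with a common input vector, switching slowly is no better than switching arbitrarily in Theorem \ref{t:main}.
\item Unlike in the single-mode theory, the instability cannot be removed by the choice of $\gamma_i$, $\beta$ or $\mu$.
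\item Theorem \ref{t:lmi} does not say whether a finite dwell time exists when \eqref{lmi} is feasible only in the non-strict sense. Theorem \ref{t:main} remains exact for the gradient law in that case.
\end{enumerate}

\subsection{Steering the parameter errors with a small command}\label{s:steer}
We now set up the proof of Theorem \ref{t:main}(ii). Fix $\tau$, $\delta>0$ and $R\in(0,\infty]$. Write $\theta_i=(l_i,k_i)$ with $l_i$ scalar; in Case G, terms containing $k_i$ are omitted. Let
\[
D=\{\theta:\ l_i>-1,\ |\theta_i|<R\ \text{ for all } i\}.
\]
A closed-loop trajectory on a compact interval is \emph{admissible} if $\theta,\vartheta\in D$ throughout and $\sup(|r|+|x_r|)<\delta$.

\subsubsection{Pulses and pauses}
A \emph{pulse} is a trajectory of $\dot\xi=A_\sigma\xi+b_\sigma w$ on some $[0,T]$, with $w$ piecewise continuous, $\xi(0)=\xi(T)=0$, and $\sigma$ of dwell time $\tau$. We denote it by $\Psi=(w,\xi)$ in Case F and by $\Psi=w$ in Case G. To \emph{play} the pulse from a state with $x=0$ is to apply the command
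\begin{equation}\label{play}
r=\frac{w-k_\sigma^T\xi}{1+l_\sigma}-h_\sigma^T\xi .
\end{equation}
Substitution shows that the closed loop then has $x=\xi$ and
\begin{equation}\label{vPhi}
v=\frac{\theta_\sigma^T\Psi}{1+l_\sigma},\qquad \Phi=\Psi-v\iota,
\end{equation}
where $\iota$ is the first unit vector. Evaluated along the resulting trajectory, \eqref{play} is an ordinary function of time.

A \emph{pause} in mode $i$ is an interval with $\sigma=i$, $x=0$ and $r=0$. During a pause, $\vartheta$ is constant, $\dot e=H_ie$, and $\theta_i$ converges exponentially to $\vartheta_i$ along a segment. Let $M=\sup_{i,\,t\ge0}\|\exp(H_it)\|$. All pauses have length at least $L_0\ge1$, chosen so that $\|\exp(H_it)\|\le1$ for $t\ge L_0$. Over any succession of pauses, $|x_r|=|e|$ then never exceeds $M$ times its initial value.

A \emph{program} is a finite list of pulses. An $L$-\emph{execution} plays them in order. Each pulse is preceded by a pause in its initial mode and followed by a pause in its final mode, and these pauses have arbitrary lengths of at least $L$. The \emph{idle program} has one zero pulse in each mode.

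For $a\in D$, let $[a]$ be the rest state $x=e=0$, $\theta=\vartheta=a$. Executions always start with $x=0$. As $L\to\infty$, an $L$-execution of the idle program takes $(e,\theta,\vartheta)$ to $[\vartheta]$, uniformly on bounded sets.

\begin{definition}
For $a,a'\in D$, write $a\reach a'$ if for every $\eta>0$ there are a program, $\eta'>0$ and $L$ such that every $L$-execution starting within $\eta'$ of $[a]$ is admissible and ends within $\eta$ of $[a']$.
\end{definition}

Directly from the definition, $\reach$ is reflexive and transitive, and $\{a':a\reach a'\}$ is relatively closed in $D$.

For a pulse $\Psi$, evaluate \eqref{err} and \eqref{vPhi} with $e(0)=0$ and $\theta$ frozen at $a$. Define the smooth vector field $f_\Psi$ on $D$ by
\[
f_\Psi(a)_i=-\gamma_i\int_{\{\sigma=i\}}\Phi y\,dt .
\]
The next lemma combines averaging \cite{sastry} with the usual closure argument for reachable sets \cite{jurdjevic}.

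\begin{lemma}\label{l:flow}
\begin{enumerate}[(i)]
\item Suppose that a pulse played from $[a]$ is admissible and ends with $\vartheta=a'$ and $M|e|<\delta$. Then $a\reach a'$, by means of this pulse followed by the idle program.
\item If a smooth field $f$ on $D$ is a locally uniform limit of fields $f_\Psi$, then $a\reach a'$ for every $a'$ on the forward orbit of $a$ under $f$.
\end{enumerate}
\end{lemma}

\subsubsection{Motion along rays}
The difficulty in Case F is that a pulse changes the direction of $\theta_i$ as well as its length, and the direction restricts which signals $v$ can be produced. We therefore keep each $\theta_i$ near a ray on which the map from $w$ to $v$ has all its zeros on the imaginary axis.

In Case F, let $z_i$ be obtained from $\chi_i(s)=\det(sI-H_i)$ as in (T1). Choose $\kappa_i$ so that $Z_i=A_i-b_i\kappa_i^T$ has characteristic polynomial $z_i$. Let $q_i=\alpha_i(1,\kappa_i)$, with $\alpha_i>0$ chosen so that $|q_i|=1$. In Case G, let $\kappa_i=0$, $Z_i=A_i$ and $q_i=\alpha_i=1$. Decompose $a_i=\rho_iq_i+d_i$ with $d_i\perp q_i$, and define the open sets
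\[
\Kc=\{a\in D:\ |d_i|<\alpha_i\rho_i\ \text{ for all } i\},\qquad \Ec=\prod_{i=1}^N\Big(0,\frac{R^2}{2\gamma_i}\Big).
\]
For $E\in\Ec$, let $a(E)_i=\sqrt{2\gamma_iE_i}\,q_i$. This is the point on the rays whose energies are $E_i$. Finally, let $\Cc_\tau$ be the closed convex cone generated by the supply vectors of $\tau$-excursions.

\begin{lemma}\label{l:align}
If $a\in\Kc$, then $a\reach(\rho_1'q_1,\dots,\rho_N'q_N)$ for some $\rho_i'\in[\rho_i,|a_i|]$.
\end{lemma}

\begin{lemma}\label{l:move}
If $J\in\Cc_\tau$ and both $E$ and $E-J$ lie in $\Ec$, then $a(E)\reach a(E-J)$.
\end{lemma}

\begin{lemma}\label{l:big}
In Case F, let $n\ge2$ and $R=\infty$, and fix a mode $j$ and $X>0$. If $E_j$ is sufficiently large, some pulse with $\max|\xi|\ge X$ satisfies the hypothesis of Lemma \ref{l:flow}(i) with $a=a(E)$ and $a'\in\Kc$.
\end{lemma}

Lemma \ref{l:align} says that a drift off the rays can be undone at a cost in energy that is quadratic in the drift. This leads to Lemma \ref{l:move}: the command can perform every exchange of energy that the linear error system allows. Lemma \ref{l:big} converts a large parameter error into a large state.

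\section{Modified Adaptive Laws: Problem 2}\label{s:p2}
\subsection{Projection}
Projection makes the parameters bounded by construction. The next theorem shows that it does not restore tracking.

\begin{theorem}\label{t:proj}
Let $N=2$ and $b_1=b_2=b$, with $P_1b$ and $P_2b$ linearly independent. Fix either tuner, any gains, and $R,\delta\in(0,\infty)$. There are $c_0>0$ and an initial condition with $x(0)=x_r(0)=0$ for which the following holds. For every $\tau\ge1$, some command and some switching signal of dwell time $\tau$ give $|r|+|x_r|<\delta$ and $|\theta_i|,|\vartheta_i|<R$ at all times, and
\[
\limsup_{t\to\infty}|e(t)|\ge c_0,\qquad \liminf_{T\to\infty}\frac1T\int_0^T|e|^2dt\ge\frac{c_0}{\tau}.
\]
\end{theorem}

\begin{remark}
Since $R$ is arbitrary, the theorem applies to every modification that is inactive near the true parameters. This includes projection onto a set containing them in its interior. The $O(1/\tau)$ bound of \cite{sang} therefore has the best possible order, and the recurring peaks of $e$ need not shrink as $\tau$ grows.
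\end{remark}

\subsection{Resetting an auxiliary error}
The instability requires the error that drives adaptation to be carried across a switch. This can be prevented by combining an auxiliary error, as used for saturation in \cite{karason,source}, with a reset like that of the predictor in \cite{snyder}. Let $t_0=0$, let $t_1,t_2,\dots$ be the switching instants, and define
\begin{equation}\label{reset}
\dot e_a=H_\sigma e_a\ \text{ between switches},\qquad e_a(t_k)=e(t_k).
\end{equation}

\begin{theorem}\label{t:reset}
Replace $y$ in \eqref{grad} or \eqref{ht} by $p_\sigma^T(e-e_a)$. For the HT, assume $\beta\mu Q_i\ge4\gamma_ip_ip_i^T$. Let $\sigma$ have a positive dwell time, and let $\dot e=H_\sigma e$ be uniformly exponentially stable. Then $e,\theta,\vartheta$ are bounded and $e\in\Lc_2$. If $r$ and $x_r$ are bounded, $e(t)\to0$.
\end{theorem}

\begin{remark}
The gain condition follows from the single-mode condition of \cite{source}. The requirement on $\sigma$ is exponential stability of the loop with known parameters. In contrast to \cite{yuan}, the law uses neither the value of the dwell time nor a quadratic certificate for the switched system.
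\end{remark}

\section{An Example with a Feedback Policy}\label{s:ex}
So far the command and the switching signal have been external. In \cite{source} they are generated by a policy and by the state. We now give a counterexample of that form. Consider the two-input plant
\[
\dot x=A_\sigma x+b\lambda u_1,\qquad \ddot s=\lambda u_2,\qquad \sigma=1\text{ if }s>0,\quad\sigma=2\text{ otherwise},
\]
with $0<\lambda\le1$, equilibrium points $(x,s,\dot s)=(0,\pm1,0)$, and
\[
A_1=\begin{bmatrix}0&1\\-1&-1\end{bmatrix},\qquad A_2=\begin{bmatrix}0&1\\-1&-2\end{bmatrix},\qquad b=\begin{bmatrix}0\\1\end{bmatrix}.
\]
This is an oscillator whose damping depends on the position $s$ of a vehicle. The reference system has the same form with $\lambda=1$.

We use the controller of \cite{source} with $Q=2I$. Thus $u=\widehat\Theta_\sigma\Phi$, where $\widehat\Theta_i\in\R^{2\times2}$ and, with $e_s=s-s_r$,
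\[
\Phi=(u_{r,1},\ u_{r,2}-e_s-2\dot e_s).
\]
The Lyapunov matrices are block diagonal, with $x$-blocks
\[
P_1=\begin{bmatrix}3&1\\1&2\end{bmatrix},\qquad P_2=\begin{bmatrix}3&1\\1&1\end{bmatrix}.
\]
Each row of $\widehat\Theta_i$ is tuned by \eqref{grad} or \eqref{ht}, using the output of its own block. The $x$-\emph{channel} consists of $e$ and the errors in the first rows of the tuner states. The $s$-\emph{channel} consists of $e_s,\dot e_s$ and the errors in the second rows. The matrix $P_1$ is a common Lyapunov matrix for $A_1$ and $A_2$, so with known parameters the loop is stable under arbitrary switching.

\begin{theorem}\label{t:ex}
Fix either tuner, any gains, and $\tau,\delta>0$. There is a smooth policy $u_r=\pi(x_r,s_r,\dot s_r)$ under which all reference solutions are bounded, uniformly over bounded sets of initial states. For a suitable reference initial state and zero initial error in the $s$-channel:
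\begin{enumerate}[(i)]
\item $\sigma$ has dwell time $\tau$, $|u_r|<\delta$, and $\Phi$ is periodic and persistently exciting;
\item $\limsup_{t\to\infty}t^{-1}\log|x(t)|>0$ for every initial error of the $x$-channel outside a proper linear subspace.
\end{enumerate}
\end{theorem}

\begin{remark}
This is consistent with convergence results under persistent excitation \cite{sang,kersting}. It shows that their dwell time must depend on the excitation, and cannot be fixed from the plant, the controller and a bound on the command.
\end{remark}

\section{Summary and Conclusions}
This paper determined when a single-input bank of gradient adaptive controllers keeps its parameters bounded under a dwell time. The condition is weighted passivity of the switched error system, and it is also necessary for the high-order tuner. For generic designs of order at least two with a common input vector, it fails however slow the switching is. The guarantee of \cite{source} therefore does not extend to multiple equilibrium points through a dwell time alone. Projection leaves a mean-square error of order $1/\tau$, whereas resetting an auxiliary error restores asymptotic tracking. Exact conditions for several inputs, and for the high-order tuner with given gains, remain open.

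\section{Appendix}
\subsection{Proof of Lemma \ref{l:store}}
We recall the argument, omitting $i$. Since $\frac{d}{dt}\frac12e^TPe\le vy$ and $(H,b)$ is controllable,
\[
-C|e|^2\le S^-(e)\le\tfrac12e^TPe\le S^+(e)\le C|e|^2 .
\]
Trajectories can be padded with zeros to a common length, and then scaled, added and subtracted. Hence $S^\pm$ satisfy the parallelogram law. Being locally bounded, they are quadratic forms.

Concatenation gives $S^\pm(e(t_1))-S^\pm(e(t_0))\le\int_{t_0}^{t_1}vy\,dt$ along every trajectory. Differentiating, $e^TP^\pm(He+bv)\le vp^Te$ for all $e$ and $v$. This gives the remaining claims.\qed

\subsection{Proof of Lemma \ref{l:flow}}
(i) Whatever its length, the first pause keeps the state within a fixed multiple of $\eta'$ of $[a]$. The pulse is governed by \eqref{err}, \eqref{vPhi} and the tuner on a compact interval. By continuous dependence, for small $\eta'$ it is admissible and ends with $M|e|<\delta$ and with $\vartheta$ as close to $a'$ as desired. The remaining pauses are admissible because $D$ is convex. For large $L$ they bring the state within $\eta$ of $[a']$.

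(ii) Play $\varepsilon\Psi$ from $[a]$. Uniformly for $a$ in compact subsets of $D$, the signals $v,e,\Phi,r,x_r$ are $O(\varepsilon)$ and $\vartheta-a=O(\varepsilon^2)$. Also $\theta-a=O(\varepsilon^2)$, since $\theta_i$ stays in the convex hull of the past values of $\vartheta_i$. Thus $\Phi$ and $y$ differ from their frozen values by $O(\varepsilon^3)$, and part (i) gives
\[
a\reach a+\varepsilon^2f_\Psi(a)+O(\varepsilon^4).
\]
This is an Euler step for $f_\Psi$. Take $m$ such steps with $\varepsilon^2=t/m$ and let $m\to\infty$. Transitivity and closedness prove the claim for $f=f_\Psi$. If such fields converge locally uniformly to $f$, their flows converge on compact time intervals by Gronwall's inequality. Closedness then proves the claim for $f$.\qed

\subsection{Proof of Lemma \ref{l:align}}
In Case G there is nothing to prove. In Case F we treat one mode at a time and omit its index. Let
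\[
\psi(s)=\big(\det(sI-A),\ \adj(sI-A)b\big).
\]
For every smooth scalar $\varphi$ with compact support in $(0,T)$, the signal $\psi(d/dt)\varphi$ is a pulse in this mode. By controllability, the entries of $\psi$ form a basis of the polynomials of degree at most $n$. Moreover,
\[
q^T\psi(s)=\alpha\det(sI-A+b\kappa^T)=\alpha z(s).
\]
Let $\bar\varphi(t)=\sum\cos\omega t$, summed over the $\omega\ge0$ with $z(\mathrm{i}\omega)=0$, and let $\bar\Psi=\psi(d/dt)\bar\varphi$. By (T1), $\theta^T\bar\Psi\equiv0$ if and only if $\theta^T\psi$ vanishes at all $n$ roots of $z$. This holds if and only if $\theta\in\R q$.

For frozen $\theta$, let $\bar v=\theta^T\bar\Psi/(1+l)$, and let $\bar e,\bar y$ be the steady-state response of \eqref{err} to $\bar v$. With $\langle\cdot\rangle$ denoting the time average, define
\[
f(\theta)=-\gamma\big\langle(\bar\Psi-\bar v\iota)\bar y\big\rangle,\qquad G(\theta)=\langle\bar v\bar y\rangle=\tfrac12\langle\bar e^TQ\bar e\rangle .
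\]
Then $G\ge0$, and $G(\theta)=0$ only for $\theta\in\R q$.

Choose a smooth $\zeta$ with compact support in $(0,1)$ and $\int\zeta^2=1$. Consider the pulse generated by $\varphi=T^{-1/2}\zeta(t/T)\bar\varphi$. Since $H$ is Hurwitz, its frozen signals satisfy
\[
\Psi=T^{-1/2}\big(\zeta(t/T)\bar\Psi+O(1/T)\big),\qquad e=T^{-1/2}\big(\zeta(t/T)\bar e+O(1/T)\big),
\]
uniformly in $t$ and locally uniformly in $\theta$. Hence $f_\Psi\to f$ locally uniformly as $T\to\infty$, and Lemma \ref{l:flow}(ii) applies to $f$.

We have $\theta^T\bar\Psi-l\bar v=\bar v$, $q^T\bar\Psi=0$ and $q^T\iota=\alpha$. Along $\dot\theta=f(\theta)$, it follows that
\[
\frac{d}{dt}\tfrac12|\theta|^2=-\gamma G(\theta),\qquad \dot\rho=\gamma\alpha G(\theta).
\]
So $|\theta|$ is nonincreasing, $\rho$ is nondecreasing, and $|d|^2=|\theta|^2-\rho^2$ is nonincreasing. In particular, $l\ge\alpha\rho-|d|>0$, and the orbit stays in a compact subset of $D$. By LaSalle's principle it approaches $\R q$. As $\rho$ is monotone, the orbit converges to $\rho'q$ with $\rho(0)\le\rho'\le|\theta(0)|$. Closedness completes the proof.\qed

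\subsection{Proof of Lemma \ref{l:move}}
First let $J$ be the supply vector of a $\tau$-excursion $(\sigma,v,e)$ on $[0,T]$. Fix $E\in\Ec$ and $\eta>0$, and let $a=a(E)$. Then $l_i>0$ and, in Case F, $k_i=l_i\kappa_i$. Define
\[
\dot\xi=Z_\sigma\xi+b_\sigma(1+l_\sigma^{-1})v,\quad\xi(0)=0,\qquad w=(1+l_\sigma^{-1})v-\kappa_\sigma^T\xi .
\]
Then $\dot\xi=A_\sigma\xi+b_\sigma w$, and \eqref{vPhi} with $\theta$ frozen at $a$ returns the given $v$.

Remain in the final mode, and use (T2) to extend $v$ past $T$ so that $\xi$ returns to $0$. This yields a pulse $\Psi$. The extension has arbitrarily small $\Lc_2$ norm, $e(T)=0$, and the final mode has finite $\Lc_2$ gain. We can therefore arrange that the frozen supplies $J_i'=\int_{\{\sigma=i\}}vy\,dt$ of this pulse satisfy $|J'-J|\le\eta$. By the definition of $f_\Psi$,
\[
a_i^Tf_\Psi(a)_i=-\gamma_iJ_i' .
\]
Follow the flow of $f_\Psi$ for a short time $t$. The endpoint lies in $\Kc$ and satisfies
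\[
\frac{|a_i(t)|^2}{2\gamma_i}=E_i-tJ_i'+O(t^2),\qquad |a_i(t)|^2-\rho_i(t)^2=|d_i(t)|^2=O(t^2).
\]
Lemmas \ref{l:flow}(ii) and \ref{l:align} now give $a(E)\reach a(E-tJ'+O(t^2))$.

For fixed $E^0$, the set $K=\{E\in\Ec:a(E^0)\reach a(E)\}$ is relatively closed and contains $E^0$. Since $E$ and $\eta$ were arbitrary, transitivity shows that $K$ satisfies the hypothesis of (T3). Hence
\begin{equation}\label{seg}
a(E^0)\reach a(E^0-tJ)\quad\text{whenever } t\ge0\text{ and }E^0,\,E^0-tJ\in\Ec .
\end{equation}

The set of all $J$ with property \eqref{seg} is a cone. It is closed, by the closedness of $\reach$. It is also closed under addition. Indeed, a compact segment of $\Ec$ in the direction $-(J^1+J^2)$ can be traversed inside $\Ec$ by alternating short steps in the directions $-J^1$ and $-J^2$. The set therefore contains $\Cc_\tau$.\qed

\subsection{Proof of Lemma \ref{l:big}}
We omit the index $j$ and use $\psi,\zeta$ from the proof of Lemma \ref{l:align}. Since $n\ge2$, (T1) gives a root $\mathrm{i}\omega_0$ of $z-\chi$. Consider the pulse generated by $\varphi=K_0\zeta(t/T)\cos\omega_0t$. By controllability, $\adj(\mathrm{i}\omega_0I-A)b\ne0$. We can thus fix $K_0$ so that $\max|\xi|\ge X$ for all large $T$.

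Since $(\kappa+h)^T\adj(sI-A)b=z(s)-\chi(s)$, the signal
\[
r_\infty=-(\kappa+h)^T\xi=-(z-\chi)(d/dt)\varphi
\]
is uniformly $O(1/T)$. Let $C_H=\int_0^\infty|\exp(Ht)b|\,dt$, and fix $T$ so that $(1+MC_H)\sup|r_\infty|<\delta$.

Play this pulse from $[a(E)]$, whose active component is $a^0=l^0(1,\kappa)$. As long as $|\theta-a^0|\le l^0/2$, \eqref{vPhi} gives $|v|\le C|\Psi|$ with $C$ independent of $l^0$. Then $\Phi$ and $y$ are bounded independently of $l^0$, and so
\[
|\vartheta-a^0|\le C',\qquad|\theta-a^0|\le C',
\]
with $C'$ independent of $l^0$. For $l^0>2C'$, these bounds hold on all of $[0,T]$.

It follows from \eqref{play} that $r\to r_\infty$ uniformly as $l^0\to\infty$. Also $|x_r|\le C_H\sup|r|$ and $e(T)=-x_r(T)$. For large $l^0$, the pulse is therefore admissible and $M|e(T)|<\delta$. Its final $\vartheta$ lies in $\Kc$, because the active component has moved by at most $C'$ and the others have not moved.\qed

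\subsection{Proof of Theorem \ref{t:main}}
(i) Let $c$ be the weights. The gradient law gives
\[
\sum_ic_iW_i(t)=\sum_ic_iW_i(0)-\int_0^tc_\sigma vy\,dt' .
\]
We extend $(\sigma,v,e)$ from $[0,t]$ to a $\tau$-excursion. Before time $0$, steer from $0$ to $e(0)$ in mode $\sigma(0)$, with weighted supply at most $C_1|e(0)|^2$. After time $t$, remain in mode $j=\sigma(t)$, apply $v=-y$ for a long time, and then steer to $0$ in unit time.

The matrix $H_j-b_jp_j^T$ is Hurwitz, since $P_j$ is a Lyapunov matrix for it. The supply after time $t$ can therefore be made arbitrarily close to $-e(t)^TO_je(t)$, where $O_j\ge0$ is the observability Gramian of $(H_j-b_jp_j^T,p_j^T)$. By $\tau$-passivity,
\[
\sum_ic_iW_i(t)+c_je(t)^TO_je(t)\le\sum_ic_iW_i(0)+C_1|e(0)|^2 .
\]
If $(H_j,p_j^T)$ is observable, then $O_j>0$. Both claims follow.

(ii) If $n=1$, the weights $c_i=1/P_i$ give $c_\sigma vy\ge e\dot e$, and the error system is $\tau$-passive. Hence $n\ge2$.

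The cone $\Cc_\tau$ must meet the compact simplex $\{J:J_i\le0,\ \sum_iJ_i=-1\}$. Otherwise, strict separation would give a vector $c$ with positive entries and $c^TJ\ge0$ on $\Cc_\tau$. Choose $J$ in this intersection and $j$ with $J_j<0$, and set $R=\infty$.

Let $a\in\Kc$ and $X>0$. By Lemmas \ref{l:align} and \ref{l:move}, there is an $E$ such that
\[
a\reach a(E)\reach a(E-tJ)\qquad\text{for all }t\ge0 .
\]
Take $t$ so large that $|a(E-tJ)|>X+1$ and, in Case F, that Lemma \ref{l:big} applies. In Case F, append the pulse of that lemma by Lemma \ref{l:flow}(i). Composing the programs gives a \emph{stage}, with constants $\eta'$ and $L$. Every $L$-execution of the stage that starts within $\eta'$ of $[a]$
\begin{itemize}
\item is admissible;
\item attains $|\theta|\ge X$ and, in Case F, $|x|\ge X$;
\item ends with $\vartheta\in\Kc$ and $M|e|<\delta$.
\end{itemize}

Start at $[a]$, with $a\in\Kc$ and $|a|<\delta$, and execute a stage with $X=1$. Suppose that the $m$th stage ends with $\vartheta=a^m$. Select a stage for $a^m$ and $X=m+1$. Execute the idle program with pauses long enough to come within the required distance of $[a^m]$, which is admissible, and then execute that stage. Repeating this defines a single trajectory on $[0,\infty)$ with the stated bounds and the stated unboundedness.

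Each maximal interval on which $\sigma$ is constant either contains a whole pause or lies between two switches of one pulse. In the second case its length is at least $\tau$, and this case does not occur if $\tau=\infty$. Pauses may be lengthened freely, so the requirements on $\sigma$ can be met.\qed

\subsection{Proof of Theorem \ref{t:lmi}}
(i) Suppose that \eqref{lmi} holds. In mode $i$ we have $\frac{d}{dt}\frac12e^TX_i^\pm e\le c_ivy$. An excursion without a switch thus has $c^TJ\ge0$. One that switches from $i$ to $j$ at the state $e^\circ$ has
\[
c^TJ\ge\tfrac12e^{\circ T}(X_i^+-X_j^-)e^\circ\ge0 .
\]
Conversely, suppose that $c_i\ge0$ for all $i$ and that $c^TJ\ge0$ for all $\infty$-excursions. Join a trajectory from $0$ to $e^\circ$ in mode $i$ to one from $e^\circ$ to $0$ in mode $j$. Optimizing both gives $c_iS_i^+(e^\circ)\ge c_jS_j^-(e^\circ)$. By Lemma \ref{l:store}, $X_i^\pm=c_iP_i^\pm$ satisfy the relations in \eqref{lmi}.

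(ii) Choose $\epsilon>0$ with $H_i^TX_i^\pm+X_i^\pm H_i\le-4\epsilon I$. This implies $X_i^\pm>0$. Take $\tau$ and, for the HT, $\beta\mu$ so large that
\[
\|X_i^+-X_i^-\|\le\epsilon\tau,\qquad 2c_i\gamma_i|p_i|^2\le\epsilon\beta\mu .
\]
Before the first switch, let $X(t)=X_{\sigma(0)}^+$. After each switch into mode $i$, let $X(t)$ move linearly from $X_i^-$ to $X_i^+$ in time $\tau$ and then stay there. Set
\[
V=\tfrac12e^TX(t)e+\sum_ic_iW_i .
\]
By \eqref{lmi}, $V$ does not increase at switches. Between switches, $X(t)b_\sigma=c_\sigma p_\sigma$ and \eqref{W} give $\dot V\le-\epsilon|e|^2$. Hence $e,\theta,\vartheta$ are bounded and $e\in\Lc_2$. If $r$ and $x_r$ are bounded, so are $\Phi$ and $\dot e$, and Barbalat's lemma gives $e\to0$.\qed

\subsection{Proof of Corollary \ref{c:b}}
Suppose that the relations in \eqref{lmi} hold with nonnegative $c_i$. For $i\ne j$,
\[
b^TX_j^-b\le b^TX_i^+b=b^TX_i^-b\le b^TX_j^+b=b^TX_j^-b .
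\]
Equality holds throughout, so the positive semidefinite matrix $X_i^+-X_j^-$ annihilates $b$. That is,
\begin{equation}\label{par}
c_ip_i=c_jp_j .
\end{equation}
Together with Theorem \ref{t:lmi}(i), this proves (i).

For (ii), note that $\tau$-passivity for any $\tau$ implies $\infty$-passivity. Assume the latter and take $X_i^\pm=c_iP_i^\pm$. Then $X_j^-\le X_i^+$ for all $i$ and $j$, including $i=j$. By \eqref{par}, all these matrices lie in $\{X=X^T:Xb=c_1p_1\}$. For $n=2$ this set is a line with a semidefinite direction, so it is totally ordered.

Let $X$ be the largest of the $X_j^-$. For each $i$, it is a convex combination of $X_i^-$ and $X_i^+$. Therefore $\frac{d}{dt}\frac12e^TXe\le c_\sigma vy$ under arbitrary switching, which gives $\tau$-passivity for every $\tau$.\qed

\subsection{Proof of Theorem \ref{t:proj}}
We use Section \ref{s:steer} with the given $R$ and $\delta$, and with pulses that have at most one switch.

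We first show that $\Cc_\infty=\R^2$. If not, there is $c\ne0$ with $c^TJ\ge0$ on $\Cc_\infty$. A nonzero excursion within mode $i$ has $J_i>0$, so $c_i\ge0$. The proofs of Theorem \ref{t:lmi}(i) and of \eqref{par} allow zero weights, and give $c_1p_1=c_2p_2$. This forces $c=0$, a contradiction.

Fix $a^\circ=a(E^\circ)$ and a closed ball $B\subset\Kc$ centered at $a^\circ$. By Lemmas \ref{l:align} and \ref{l:move}, $a\reach a^\circ$ for every $a\in\Kc$.

For $a\in B$, play from $[a]$ a nonzero smooth pulse in mode 1, small enough that Lemma \ref{l:flow}(i) applies with $a'\in\Kc$. The error $e$ does not vanish identically during this pulse. Otherwise $v\equiv0$ and $\theta\equiv a$, so that $w=-k_1^T\xi/l_1$, which forces $\xi\equiv0$ and $w\equiv0$. Follow this pulse by a program that returns close to $[a^\circ]$.

We obtain a program $\Pi_a$ and positive constants $\eta_a,L_a,c_a$. Every $L_a$-execution of $\Pi_a$ that starts within $2\eta_a$ of $[a]$ is admissible and ends with $\vartheta\in B$ and $M|e|<\delta$. By continuous dependence, with $\eta_a$ small, it also satisfies
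\[
\max|e|\ge c_a,\qquad\int|e|^2dt\ge c_a .
\]

Cover the compact set $\{[a]:a\in B\}$ by finitely many of the $\eta_a$-neighborhoods. Choose $L$ larger than the corresponding $L_a$, and so large that the idle program takes each end state to within the smallest of these $\eta_a$ of $[\vartheta]$. This is possible because the end states form a bounded set.

Start at $[a^\circ]$, and alternate forever between an applicable $\Pi_a$ from the finite list and the idle program. Give all pauses the length $\max(L,\tau)$. The switching signal has dwell time $\tau$. The list does not depend on $\tau$, so each cycle lasts at most $C\tau$ with $C$ independent of $\tau\ge1$. In each cycle, both $\max|e|$ and $\int|e|^2dt$ are at least the smallest $c_a$ in the list. This proves the theorem.\qed

\subsection{Proof of Theorem \ref{t:reset}}
Let $e_u=e-e_a$. Then $\dot e_u=H_\sigma e_u+b_\sigma v$ between switches, and $e_u(t_k)=0$. Set
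\[
V=\tfrac12e_u^TP_\sigma e_u+\sum_iW_i .
\]
By \eqref{W} and the gain condition, $\dot V\le-\frac14e_u^TQ_\sigma e_u$ between switches. At $t_k$, $V$ drops by $\frac12e_u(t_k^-)^TP_{\sigma(t_k^-)}e_u(t_k^-)$. Hence $\theta,\vartheta$ are bounded, $e_u\in\Lc_2\cap\Lc_\infty$, and $\sum_k|e_u(t_k^-)|^2<\infty$.

By \eqref{reset}, $e_a$ jumps by $e_u(t_k^-)$ at $t_k$. Exponential stability gives $C,\nu>0$ with
\[
|e_a(t)|\le C\exp(-\nu t)|e(0)|+C\sum_{0<t_k\le t}\exp(-\nu(t-t_k))\,|e_u(t_k^-)| .
\]
The dwell time bounds $\sum_{t_k\le t}\exp(-\nu(t-t_k))$ uniformly in $t$. The Cauchy--Schwarz inequality then gives $e_a\in\Lc_2\cap\Lc_\infty$, and so $e\in\Lc_2\cap\Lc_\infty$. Convergence follows as in Theorem \ref{t:lmi}(ii).\qed

\subsection{Proof of Theorem \ref{t:ex}}
\emph{Step 1: two excursions.} In either mode, $e=(e_1,\dot e_1)$ and $2vy=\frac{d}{dt}e^TP_ie+2|e|^2$. The infimum of $\int(e_1^2+\dot e_1^2)\,dt$ over trajectories joining $0$ and $e^\circ$ is $(e_1^\circ)^2$. The lower bound follows from $e_1^2+\dot e_1^2\ge|\frac{d}{dt}e_1^2|$. It is approached by truncating $e_1^\circ\exp(-|t|)$ and correcting its slope near $t=0$. Hence
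\[
P_i^\pm=P_i\pm\operatorname{diag}(2,0).
\]
An excursion that switches from mode 1 to mode 2 at $e^\circ=(1,4)$ can thus have $2J$ arbitrarily close to $(45,-25)$. One that switches from mode 2 to mode 1 at $(0,\sqrt{24})$ can have $2J$ arbitrarily close to $(-48,24)$. The sum of these vectors is $(-3,-1)$.

Fix two such excursions whose total supplies satisfy $J_1,J_2<0$. We may take their inputs to be smooth and to vanish near the switch and the endpoints. Indeed, such inputs are dense in $\Lc_2$, the supplies are continuous on $\Lc_2$, and a small terminal error can be corrected within this class by controllability.

\emph{Step 2: the switching.} Let $U$ be smooth and even, with $U=0$ on $[-1,1]$, $sU'(s)>0$ for $|s|>1$, and $U(s)\to\infty$ as $|s|\to\infty$. Set $u_{r,2}=-U'(s_r)$. The orbit through $(s_r,\dot s_r)=(0,\nu)$, $\nu>0$, is periodic, with some period $T$. Twice per period it coasts across $[-1,1]$ for a time $2/\nu$, with a switch at the midpoint.

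Choose $\nu$ so small that $2/\nu\ge\tau$, that $|u_{r,2}|<\delta/2$ on the orbit, and that each excursion fits inside the appropriate coasting interval with the switches aligned. Start the orbit at a turning point. Let $v_0,e_0,y_0$ be the resulting signals on $[0,T]$, equal to zero outside the excursions.

Zero error in the $s$-channel is invariant, because the Lyapunov matrices are block diagonal. Thus $s=s_r$ and $\Phi=(\Phi_1,\Phi_2)=u_r$. Note that $\Phi_2y_0\equiv0$.

\emph{Step 3: a growing solution.} We seek a solution of the $x$-channel on $[0,T]$ of the form
\[
e=\varepsilon e_0,\qquad\theta_i=(l_i,0),\qquad\vartheta_i=(m_i,0),\qquad\Phi_1=\varepsilon v_0/l_\sigma .
\]
Then $v=\varepsilon v_0$, as required, and the second components stay zero because $\Phi_2y_0\equiv0$. While mode $i$ is active, the HT reads
\[
\dot m_i=-\varepsilon^2\gamma_iv_0y_0/l_i,\qquad \dot l_i=-\beta\big(1+\mu\Phi_2^2+\mu\varepsilon^2v_0^2/l_i^2\big)(l_i-m_i).
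\]
For the gradient law, keep only the first equation and set $l_i=m_i$.

Let $m_i^*=\sqrt{-\gamma_iJ_i}$, and consider initial values in the compact convex set
\[
B_i=\{m_i^*/2\le m_i\le2m_i^*,\ |l_i-m_i|\le\varepsilon\}.
\]
Each mode is active for a time $T/2$. Hence, uniformly on $B_i$,
\begin{align*}
|l_i(T)-m_i(T)|&\le\exp(-\beta T/2)\,\varepsilon+O(\varepsilon^2),\\
\frac{m_i(T)}{1+\varepsilon^2}&=m_i(0)+\varepsilon^2\Big(\frac{(m_i^*)^2}{m_i(0)}-m_i(0)\Big)+O(\varepsilon^3).
\end{align*}
The bracket is positive near $m_i^*/2$ and negative near $2m_i^*$. For small $\varepsilon$, the period map divided by $1+\varepsilon^2$ therefore maps $B_i$ continuously into itself. By Brouwer's theorem it has a fixed point, for each $i$. Since $e(0)=e(T)=0$, the whole $x$-channel state at time $T$ is then $1+\varepsilon^2$ times its initial value.

\emph{Step 4: the policy.} The function $\Phi_1$ of this solution is smooth, is $O(\varepsilon)$, and vanishes near $0$ and $T$. It is thus a smooth function on the closed orbit of $(s_r,\dot s_r)$. Extend it to a smooth, compactly supported function on the plane, and let this be $u_{r,1}$. For small $\varepsilon$ we can have $|u_{r,1}|<\delta/2$.

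Reference solutions are bounded, uniformly over bounded sets of initial states, because $\frac12\dot s_r^2+U(s_r)$ is conserved and $P_1$ is a common Lyapunov matrix. The periodic functions $\Phi_1$ and $\Phi_2$ are nonzero and satisfy $\Phi_1\Phi_2\equiv0$, so $\int_0^T\Phi\Phi^Tdt>0$. This proves (i).

With this policy, the $x$-channel is a linear $T$-periodic system. Step 3 gives a solution with $e\not\equiv0$ and $e(t+T)=(1+\varepsilon^2)e(t)$. The initial errors for which $|e(t)|=o\big((1+\varepsilon^2)^{t/T}\big)$ therefore form a proper linear subspace. Since $x_r$ is bounded, (ii) holds outside this subspace.\qed

\end{document}
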